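# A Short Proof of Simultaneous Individual and Group Fairness in Set Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

A covering problem can be made fair to groups, by giving each group a quota, and to individuals, by promising each one a probability of being covered. Duppala, Grammel, He and Srinivasan [2026] showed that both demands can be met in polynomial time at expected weight at most $f\,\mathrm{OPT}+\ell$. Here each element lies in at most $f$ sets, there are $\ell$ possibly overlapping groups, and weights are at most 1. Their proof follows a random walk on set and element variables, with a changing family of tight constraints and a threshold step after every move. We obtain the same guarantees by first assigning each element to one set, as Bandyapadhyay, Banik and Bhore [2023] did for group quotas alone. Only $\ell$ fixed linear equations then have to be preserved. The rounding needs one elementary lemma, from which each guarantee follows in one line.

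## 1 Introduction

Covering problems model the placement of services such as clinics or transmitters: each site serves some people, and sites cost money. When not everyone can be served, the cheapest plan may neglect a whole community. Group quotas prevent this, but they still allow the same person to be left out every time. A lottery over plans can address both concerns, by meeting the quotas in every outcome while giving each person a guaranteed chance of service.

Duppala et al. [2026] formalize this as the problem FairSC-IF. An instance consists of:

- a ground set $\mathcal P$ of $n$ elements, and subsets $S_1,\dots,S_m$ with weights $w_i\ge 0$;
- groups $P_1,\dots,P_\ell\subseteq\mathcal P$, which may overlap, with quotas $k_1,\dots,k_\ell$;
- a probability $p_j\in[0,1]$ for each element $j$.

The *frequency* $f$ is the largest number of subsets that share an element. The main theorem of that paper, its Theorem 1, gives an efficiently samplable fair lottery of expected weight at most $f\,\mathrm{OPT}+\ell$. This note gives a shorter, self-contained proof with the same bound and the same generality.

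## 2 Preliminaries and Problem Formulation

A solution is a random vector $X\in\{0,1\}^m$ indicating the chosen subsets. Let $Y_j$ be the indicator that some chosen subset contains $j$. We call a coordinate *fractional* if it lies in $(0,1)$.

**Definition of Fairness.** A solution is *group fair* if $\sum_{j\in P_c}Y_j\ge k_c$ for all $c\in[\ell]$ with probability 1. It is *individually fair* if $\Pr[Y_j=1]\ge p_j$ for all $j\in\mathcal P$. We assume that the instance has a solution with both properties. An element lying in no subset then has $p_j=0$ and contributes to no quota, so we delete all such elements.

**Performance Criteria.** Let OPT be the minimum of $\mathbb E[w\cdot X]$ over solutions with both properties. As in the proof of Duppala et al. [2026], weights are normalized so that $w_i\le 1$. For unnormalized weights, the additive term $\ell$ becomes $\ell\max_i w_i$, both there and here.

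We use their linear program, LP-Fair, in variables $x\in[0,1]^m$ and $y\in[0,1]^{\mathcal P}$:

$$
\min\ w\cdot x\quad\text{s.t.}\quad
\underbrace{y_j\le\sum_{i:\,j\in S_i}x_i\ \ \forall j}_{\text{(Cov)}},\qquad
\underbrace{\sum_{j\in P_c}y_j\ge k_c\ \ \forall c}_{\text{(GF)}},\qquad
\underbrace{y_j\ge p_j\ \ \forall j}_{\text{(IF)}}.
$$

They also observe the following fact, which we reprove for completeness.

**Lemma 1.** *LP-Fair is feasible, and its value is at most* OPT.

*Proof.* Every outcome $(X,Y)$ of an optimal solution satisfies the linear constraints (Cov) and (GF), so $(\mathbb E X,\mathbb E Y)$ does too. This point also satisfies (IF) and has value OPT. ∎

## 3 Related Work and Contributions

Rounding the set cover LP at threshold $1/f$ goes back to Hochbaum [1982]. With group quotas, Bera et al. [2014] gave an $O(\log\ell)$-approximation for vertex cover, and Inamdar and Varadarajan [2018] gave an $O(f+\log\ell)$-approximation for set cover.

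The closest argument to ours is that of Bandyapadhyay et al. [2023, Section 2], who obtain $2\,\mathrm{OPT}+\ell$ for unweighted vertex cover with quotas. They assign each edge to its endpoint of larger LP value and double the LP solution. They then round up an extreme point of a second LP with only $\ell$ nontrivial constraints. They remark that the method extends to frequency $f$, and Dabas et al. [2025] carry it over to weighted vertex cover. Neither paper treats coverage probabilities.

For center-type clustering, Harris et al. [2019] provide such probabilities by grouping clients around representatives and then rounding a sparse system at random. Anegg et al. [2022] combine these probabilities with a constant number of quotas for $k$-center.

The random walk used below is also known. It is the flight phase of the cube method in survey sampling [Deville and Tillé, 2004], run on a few columns at a time as in Chauvet and Tillé [2006]. It randomizes the linear-algebra step of Beck and Fiala [1981], and it is a special case of the random step of Saha and Srinivasan [2018], on which Duppala et al. build.

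### 3.1 Limitations of prior techniques

A single extreme point cannot give individual fairness. Take $m\ge2$ disjoint singletons of unit weight, one group with quota 1, and $p_j=1/m$. The method of Bandyapadhyay et al. selects one fixed singleton, so the other elements are never covered.

The only earlier proof of the full theorem that we know is that of Duppala et al. [2026]. It keeps the $n$ constraints (Cov) throughout the rounding. As a result, the walk moves all $m+n$ variables, distinguishes tight constraints from slack ones, and may take steps that round nothing. A threshold procedure, which does not preserve expectations, runs after each step. The analysis tracks five invariants through three lemmas (their Lemmas 2–4) before combining them.

### 3.2 Our Contributions

We observe that the assignment of Bandyapadhyay et al. protects the LP coverage of each individual element, and not only the total of each group. Once it is made, the element variables and the constraints (Cov) can be discarded. What remains is to sample a nearly integral point of a cube, with a given mean, subject to $\ell$ fixed equations. No tight constraints are tracked and no threshold steps occur. Both ingredients are borrowed; the contribution is the short proof obtained by combining them.

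Section 4 proves the theorem with this simpler algorithm. Section 5 shows that one more equation also bounds the weight of every outcome. Since the original statement names a particular algorithm, Appendix A gives a brief analysis of that algorithm too. The separate concentration results of Duppala et al. for sparse set families are not considered here.

## 4 Algorithmic Results

**AssignAndRound Algorithm.**

1. Compute an optimal solution $(x,y)$ of LP-Fair, and put $z_i=\min\{1,fx_i\}$.
2. For each element $j$, let $\phi(j)$ be an index $i$ that maximizes $x_i$ subject to $j\in S_i$. Let $A$ be the $\ell\times m$ matrix with $A_{ci}=|\{j\in P_c:\phi(j)=i\}|$, so that
$$(Au)_c=\sum_{j\in P_c}u_{\phi(j)}\qquad\text{for all }u\in\mathbb R^m.$$
3. Compute $U=\mathrm{Walk}(A,z)$, and return $X_i=\lceil U_i\rceil$ for all $i$.

**Walk.** The input is a matrix $A$ with $d$ rows and a point $z\in[0,1]^m$. Start at $u=z$, and repeat the following while $u$ has more than $d$ fractional coordinates.

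1. Pick $d+1$ fractional coordinates, and a vector $r\neq0$ supported on them with $Ar=0$.
2. Let $\alpha$ and $\beta$ be the largest numbers such that $u+\alpha r$ and $u-\beta r$ lie in $[0,1]^m$.
3. Move to $u+\alpha r$ with probability $\beta/(\alpha+\beta)$, and to $u-\beta r$ otherwise.

The output $U$ is the final value of $u$.

### 4.1 Correctness of Walk

**Lemma 2.** *Walk stops within $m$ steps. Its output $U\in[0,1]^m$ always has at most $d$ fractional coordinates and satisfies $AU=Az$. Moreover, $\mathbb E U=z$.*

*Proof.* Any $d+1$ columns of $A$ are linearly dependent, so $r$ exists. Since $r$ is nonzero and supported on fractional coordinates, $0<\alpha,\beta<\infty$. A step leaves the integral coordinates alone and, by maximality of $\alpha$ and $\beta$, makes another coordinate integral. Hence the stopping condition is reached within $m$ steps. Each step preserves $Au$ and, conditioned on the past, has mean displacement $(\beta\alpha-\alpha\beta)r/(\alpha+\beta)=0$. Thus $AU=Az$ and $\mathbb E U=z$. ∎

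### 4.2 Analysis of AssignAndRound

**Theorem 1** (the guarantees of Duppala et al. [2026, Theorem 1])**.** *On every feasible instance of FairSC-IF, the output of AssignAndRound satisfies:*

*(i) $\mathbb E[w\cdot X]\le f\,\mathrm{OPT}+\ell$;*

*(ii) $\Pr[Y_j=1]\ge p_j$ for every $j\in\mathcal P$;*

*(iii) with probability 1, $\sum_{j\in P_c}Y_j\ge k_c$ for every $c\in[\ell]$.*

*Proof.* The sum in (Cov) has at most $f$ terms, and the largest is $x_{\phi(j)}$. Hence $y_j\le\min\{1,fx_{\phi(j)}\}=z_{\phi(j)}$. Also $Y_j\ge X_{\phi(j)}\ge U_{\phi(j)}$, because $j\in S_{\phi(j)}$. Now apply Lemma 2 with $d=\ell$. At most $\ell$ coordinates of $U$ are rounded up, each of weight at most 1, and we obtain

$$
\begin{aligned}
\text{(i)}\quad&\mathbb E[w\cdot X]\ \le\ \mathbb E[w\cdot U]+\ell\ =\ w\cdot z+\ell\ \le\ f\,(w\cdot x)+\ell\ \le\ f\,\mathrm{OPT}+\ell,\\[2pt]
\text{(ii)}\quad&\Pr[Y_j=1]\ \ge\ \mathbb E\,U_{\phi(j)}\ =\ z_{\phi(j)}\ \ge\ y_j\ \ge\ p_j,\\[2pt]
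\text{(iii)}\quad&\sum_{j\in P_c}Y_j\ \ge\ (AU)_c\ =\ (Az)_c\ \ge\ \sum_{j\in P_c}y_j\ \ge\ k_c.
\end{aligned}
$$

The last inequality in (i) is Lemma 1. ∎

**Running time.** The algorithm solves one LP, builds $A$, and takes at most $m$ steps. Each step solves an $\ell\times(\ell+1)$ linear system and tosses a coin of rational bias. The walk therefore uses $O(m\ell^3)$ arithmetic operations, regardless of $n$.

The numbers involved have polynomial length. By Cramer's rule, $r$ can be taken integral with entries of absolute value at most $(\ell n)^\ell$. If $D$ is a common denominator of $u$ and a step makes coordinate $i$ integral, then $D|r_i|$ is a common denominator afterwards. So the algorithm runs in polynomial time.

## 5 A weight guarantee for every outcome

Theorem 1 bounds the weight only on average. Since the weight is a linear function, the walk can preserve it along with the group totals.

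**Corollary 1.** *There is a randomized polynomial-time algorithm that satisfies (i)–(iii) and also has $w\cdot X\le f\,\mathrm{OPT}+\ell+1$ with probability 1.*

*Proof.* Let $A^+$ be $A$ with the extra row $w$. In step 3, compute $V=\mathrm{Walk}(A^+,z)$ and then $U=\mathrm{Walk}(A,V)$. By Lemma 2 we still have $\mathbb E U=z$, $AU=Az$, and at most $\ell$ fractional coordinates in $U$. The proof of Theorem 1 therefore applies unchanged. So does the running-time argument, after clearing the denominators of $w$.

The second walk does not change integral coordinates, so $X_i\le\lceil V_i\rceil$ for all $i$. Since $V$ has at most $\ell+1$ fractional coordinates,
$$w\cdot X\le w\cdot V+\ell+1=w\cdot z+\ell+1\le f\,\mathrm{OPT}+\ell+1.\qquad∎$$

## A The Algorithm of Duppala et al.

Nothing above depends on this appendix. It shows that the quantity $g(x_i)=\min\{1,fx_i\}$ also gives a short analysis of the original algorithm, FairIteratedRounding. The dimension count and the treatment of $y$ follow Duppala et al. [2026]. The concavity of $g$ replaces their case analysis on when a variable is rounded.

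That algorithm starts from an optimal solution $(x^0,y^0)$ of LP-Fair. It works in the polytope $Q$ of points of $[0,1]^{m+n}$ satisfying (Cov) and (GF), using two operations.

- **CoverRound** raises each fractional $x_i\ge1/f$ to 1, along with the fractional $y_j$ for $j\in S_i$.
- **RandMove** picks a nonzero direction, supported on the fractional coordinates, that keeps all tight constraints tight. It moves forward or backward as far as $Q$ allows, with probabilities that make the mean displacement zero.

After an initial CoverRound, it repeats RandMove followed by CoverRound while more than $\ell$ of the $x_i$ are fractional. From the final point $(x',y')$ it returns $X_i=\lceil x'_i\rceil$.

**Proposition 1.** *FairIteratedRounding stops after polynomially many moves and satisfies (i)–(iii).*

*Proof.* Both operations stay in $Q$ and leave integral coordinates alone.

*A direction exists.* After CoverRound, every fractional $x_i$ is below $1/f$. A sum $\sum_{i:j\in S_i}x_i$ with a fractional term is therefore not an integer. So if the constraint (Cov) for $j$ is tight and involves a fractional variable, then $y_j$ is fractional. With $t$ fractional element variables, the direction must satisfy at most $t+\ell$ homogeneous equations in more than $t+\ell$ unknowns.

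*Termination.* A round either makes a variable integral, or tightens a new constraint while keeping the old ones tight. Hence there are at most $(m+n)(n+\ell+1)$ rounds.

*Fairness.* Neither operation decreases $\mathbb E\,y_j$, so $\mathbb E\,y'_j\ge y^0_j\ge p_j$. If $y'_j>0$, then (Cov) shows that $j$ is covered, so $Y_j\ge y'_j$. This gives (ii), and together with (GF) it gives (iii).

*Weight.* CoverRound leaves $g(x_i)$ unchanged. RandMove does not increase its mean, because $g$ is concave. Since $x'_i\le g(x'_i)$ and at most $\ell$ of the $x'_i$ are fractional,
$$\mathbb E[w\cdot X]\le\sum_i w_i\,\mathbb E\,g(x'_i)+\ell\le\sum_i w_i\,g(x^0_i)+\ell\le f\,\mathrm{OPT}+\ell.\qquad∎$$
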